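# The Worst-Case Convergence Margin of Multi-Sweep Asynchronous Successive Overrelaxation for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-sweep asynchronous successive overrelaxation (SOR) is known to solve the linear complementarity problem when the absolute Jacobi matrix $B$ has spectral radius $\rho(B)<1$. We determine how far this hypothesis can be relaxed when the processors are synchronized every $k\ge2$ sweeps. The iteration is taken in Baudet's form, with a fixed relaxation factor $\omega\in(0,1]$ and no limit on the number of processors. Convergence for all right-hand sides, starting points and schedules forces $\rho(B)\le 1+C(\omega)\theta^k$, in every dimension and for every sign pattern. The number $\theta=\theta(\omega)<1$ is explicit, and $\theta(1)\approx0.2847$. The order of this bound is exact: such convergence holds for a symmetric positive definite matrix with $\rho(B)=1+\theta^k/8$.

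**Key Words:** Linear complementarity, asynchronous algorithm, SOR, H-matrix, synchronization

**Abbreviated Title:** Convergence Margin of Multi-Sweep SOR

## 1. Introduction

We consider the linear complementarity problem

$$Mz+q\ge0,\quad z\ge0,\quad z(Mz+q)=0, \tag{1.1}$$

where $M\in R^{n\times n}$ has a positive diagonal $D$ and need not be symmetric. Put $H:=I-D^{-1}M$ and $B:=|H|$. De Leone and Mangasarian [6] introduced an asynchronous SOR algorithm for the symmetric problem, with synchronization after each sweep. De Leone, Mangasarian and Shiau [7] allowed $k$ sweeps between synchronizations. They derived convergence for $0<\omega\le1$ from Baudet's theorem [1] when $\rho(B)<1$, that is, when $M$ is an H-matrix. Their hypothesis does not involve $k$, and their experiments converged even with $\rho(B)=2.5$. This raises the question of how much can be gained from the synchronizations.

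Without synchronization nothing can be gained. Chazan and Miranker [3] showed that $\rho(B)<1$ is necessary for linear equations (see also [5]), and Su, Bhaya, Kaszkurewicz and Kozyakin [12] strengthened this converse. The Chazan–Miranker construction keeps two different values of each component in circulation forever. A synchronization discards all values but one, so the construction does not apply to the $k$-sweep algorithm. Restarting it after each synchronization loses a constant factor every $k$ sweeps and yields only $\rho(B)\le1+O(1/k)$ (Lemma 2.4 below). More recent work on randomized updates gives sufficient conditions for positive definite systems [2] and bad schedules for particular matrices [4]. We know of no earlier determination of how the necessary condition depends on $k$.

We show that the true margin is exponentially small, and we find its exact order. Let $\lambda=\lambda(\omega)$ be the unique positive root of

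$$(1-\omega)e^{\lambda}+\frac{\omega}{2}\,a(\lambda)=1,\qquad a(\lambda):=\frac{e^\lambda-1}{\lambda}=\int_0^1e^{\lambda s}\,ds, \tag{1.2}$$

and let $\theta:=e^{-\lambda}$. For instance, $\theta(1)\approx0.2847$ and $\theta(0.9)\approx0.392$. Let $\rho_k(\omega)$ be the supremum of $\rho(B)$ over all matrices, of any order, for which Algorithm 2.1 below converges to the unique solution for every $q$, starting point and schedule. The algorithm places no limit on the number of processors. Our result is

$$1+\tfrac18\,\theta^k\ \le\ \rho_k(\omega)\ \le\ 1+C(\omega)\,\theta^k\qquad(k\ge2,\ 0<\omega\le1). \tag{1.3}$$

Section 2 proves the upper bound by showing that *every* matrix beyond it admits a bad schedule (Theorem 2.7). Section 3 proves the lower bound with a symmetric positive definite example (Theorem 3.3). Section 4 draws consequences, including one for the test matrices of [7].

Three familiar ideas enter the proofs. Convex hulls of orbits are used as in the theory of the joint spectral radius [11]. Signs and an update order are chosen by the local exchange argument known from graph partitioning [8]. Averaging over orderings to find a good one for SOR appears, in a different setting, in [10].

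Our notation follows [7]. Absolute values, the plus function $z_+$ and inequalities are componentwise, and $\|\cdot\|$ is the 2-norm. We write $\mathbf 1$ for the vector of ones, $\mathbb E$ for expectation and $[\psi]$ for the box $\{d:|d|\le\psi\}$. We put

$$Q:=(1-\omega)I+\omega H,\qquad A:=|Q|=(1-\omega)I+\omega B.$$

Since $e^\lambda\ge a(\lambda)$, equation (1.2) gives $a(\lambda)\le2$. Hence $\lambda<1.26$ and $\theta>0.28$ for all $\omega\in(0,1]$.

## 2. The Multi-Sweep Algorithm and a Necessary Condition for Its Convergence

The solutions of (1.1) are the fixed points of

$$F(x):=\big(x-\omega D^{-1}(Mx+q)\big)_+ .$$

**2.1 $k$-Sweep Asynchronous SOR.** Let $x^0\ge0$. The updates are grouped into consecutive *rounds*, separated by synchronizations. In a round, each component is updated at least once and at most $k$ times. Update $i$ changes only the component $j=j_i$, by

$$x_j^{i+1}=F_j(y^i),\qquad y^i_\ell=x_\ell^{s(i,\ell)},\qquad i_0\le s(i,\ell)\le i, \tag{2.1}$$

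where $x^{i_0}$ is the point at which the current round began.

Repeating an update with the same $y^i$ changes nothing, so one could equally require exactly $k$ updates of each component. Any round can be carried out by $kn$ processors. We call $M$ **$k$-convergent** if, for each $q$, all runs from all starting points converge to one and the same solution of (1.1).

Formula (2.1) is the form to which Baudet's theorem applies. The formula printed in [7] has the current value $x^i_j$ in the first term of $F_j$ and keeps $y^i_j$ in the residual. The two agree when $y_j^i=x_j^i$, and Proposition 2.8 treats runs restricted in this way. With a stale $y^i_j$, the printed formula can fail even for $M=1$, $q=-1$: if $k\omega\ge2$ and every update reads the starting value of its round, the rounds end alternately at $0$ and $k\omega$.

We say that $M$ **fails** if, for every $\bar z>0$ and $q=-M\bar z$, some run does not converge to $\bar z$. The constant sequence $\bar z$ is also a run, so such a matrix is not $k$-convergent.

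Let $k\ge2$ and $\rho:=\rho(B)>1$. In proving that $M$ fails we may assume that $B$ is irreducible. Indeed, let $J$ index an irreducible diagonal block of the Frobenius normal form of $B$ with spectral radius $\rho$, and start at $\bar z$ outside $J$. The components outside $J$ on which $J$ depends, directly or indirectly, do not depend on $J$, so they remain at $\bar z$. Every run for $M_{JJ}$ therefore extends to a run for $M$.

Next rescale the variables by the Perron vector of $B$, and the rows by the diagonal. These operations commute with the plus function. In Lemmas 2.2–2.6 we may thus assume

$$M=I-H,\qquad H_{jj}=0,\qquad B\text{ irreducible},\qquad B\mathbf 1=\rho\mathbf 1,\qquad\rho>1. \tag{2.2}$$

As long as the plus function is inactive, the error $d=x-\bar z$ obeys the *linear recursion* $d_j\leftarrow(Qy)_j$, where $y$ now denotes the errors that are read. Each round then acts as a matrix. Let $\mathcal T$ be the finite set of these matrices, and put $\mathcal T[\psi]:=\{Td:T\in\mathcal T,\ d\in[\psi]\}$.

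**2.2 Lemma** If $\gamma[\psi]\subset\operatorname{conv}\mathcal T[\psi]$ for some $\psi>0$ and $\gamma>1$, then $M$ fails.

**Proof** Suppose that all runs converge to $\bar z>0$. Then $\bar z$ is the only solution, and consequently $M$ is nonsingular.

For $H_{j\ell}\ne0$, consider two rounds of $k$ sweeps in the natural order. In the first, each update reads the current value of its own component and the starting values of all the others. The second is the same, except that the last update of $j$ reads the value written by the first update of $\ell$. From a starting point $x$, the two results differ at most in component $j$, where the arguments of the plus function differ by

$$\omega H_{j\ell}\big(F_\ell(x)-x_\ell\big). \tag{2.3}$$

Let $Z$ be the set of $d$ whose images under all finite products from $\mathcal T$ form a bounded set. It is a subspace invariant under $\mathcal T$. By induction, $\gamma^t[\psi]$ lies in the convex hull of the images of $[\psi]$ under products of length $t$. Hence $Z\ne R^n$.

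Suppose $0\ne d\in Z$, and choose $\ell$ with $(Md)_\ell\neq0$. The linear version of (2.3) shows that $Z$ contains the $j$th unit vector whenever $H_{j\ell}\ne0$. Since $M_{jj}=1$, the argument can be repeated from that unit vector with $j$ in place of $\ell$. Irreducibility then gives $Z=R^n$, a contradiction. Thus $Z=\{0\}$.

Choose $\eta>0$ so that no round starting within $\eta$ of $\bar z$ activates the plus function. If $0<\|x-\bar z\|<\eta$, then, because $Z=\{0\}$, some sequence of rounds leads from $x$ to a point at distance at least $\eta$ from $\bar z$.

If $\|x-\bar z\|\ge\eta$, then $F_\ell(x)\ne x_\ell$ for some $\ell$. Choose $j$ with $H_{j\ell}\neq0$. By (2.3), the two rounds above cannot both end with $x_j=\bar z_j>0$, so one of them ends at a point other than $\bar z$.

Combining the two cases, we obtain a run that is at distance at least $\eta$ from $\bar z$ infinitely often. This is a contradiction. ∎

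**2.3 Lemma** Choose at random, from finitely many possibilities, a starting error in $[\psi]$ and at most $k-1$ sweeps of the linear recursion. Suppose that during these sweeps each component $j$ holds two values at distance $w_j$. Then

$$\big[\tfrac12A\,\mathbb Ew\big]\subset\operatorname{conv}\mathcal T[\psi].$$

**Proof** Fix the random choice and add a last sweep, in which each update may read either of the two values of each component. The updates make their choices independently of one another. The convex hull of the results is therefore a box with side lengths $Aw$. Negating the starting error reflects this box through the origin, and the average of the two boxes is $[\frac12Aw]$. Now average over the random choice. ∎

The next lemma is what the Chazan–Miranker construction gives when it is restarted in every round.

**2.4 Lemma** If $\big(1+\omega(\rho-1)\big)^{\lfloor k/2\rfloor}>2/\omega$, then $M$ fails.

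**Proof** Start from a uniformly random $\sigma\in\{\pm1\}^n$, and let every update of the first sweep read $\sigma$. Component $j$ moves by $w_j=\omega|\sigma_j-(H\sigma)_j|$. Since $\sigma_j$ is independent of $(H\sigma)_j$, we have $\mathbb Ew\ge\omega\mathbf 1$.

Given pairs of values at distances $w$, two further sweeps can write first the largest and then the smallest value computable from these pairs. This produces pairs at distances $Aw$. Do so $\lfloor k/2\rfloor-1$ times, and apply Lemmas 2.3 and 2.2 with $\psi=\mathbf 1$. ∎

To do better we avoid the loss of a constant factor. We keep the starting value of each component as one member of its pair, and drive the other member toward its negative. The speed of this process depends on the starting signs and on the order of the updates, and we shall choose the two together.

For the next two lemmas assume

$$1<\rho\le1.1,\qquad\beta:=\lambda-5(\rho-1)>0. \tag{2.4}$$

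Since $(\ln a)'\ge\frac12$ on $[0,\infty)$, we have $\rho^2a(\beta)\le e^{2(\rho-1)}e^{-5(\rho-1)/2}a(\lambda)<a(\lambda)$. By (1.2) we can therefore fix an integer $N$ such that

$$(1-\omega)e^\beta+\frac{\omega\rho^2}{2}\,a_N\le1,\qquad a_N:=\frac1N\sum_{i=1}^Ne^{\beta i/N}. \tag{2.5}$$

An *assignment* gives each index $j$ a sign $\sigma_j=\pm1$ and a phase $t_j\in\{0,\frac1N,\dots,\frac{N-1}N\}$. The pair $(j,\ell)$ *agrees* if $\sigma_j\sigma_\ell H_{j\ell}>0$. Put $G_{j\ell}:=B_{j\ell}$ for agreeing pairs and $G_{j\ell}:=0$ otherwise. Define $g^0:=\mathbf 1$ and

$$g_j^m:=(1-\omega)g_j^{m-1}+\omega\sum_{\ell:\,t_\ell<t_j}G_{j\ell}\,g_\ell^m+\omega\sum_{\ell:\,t_\ell\ge t_j}G_{j\ell}\,g_\ell^{m-1}. \tag{2.6}$$

**2.5 Lemma** Let $\nu\ge0$ be a row vector with $\nu B\le\rho^2\nu$. Then some assignment satisfies

$$\nu g^m\le3e^{-\beta(m-2)}\,\nu\mathbf 1\qquad\text{for all } m\ge1.$$

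**Proof** Let $\Delta_{j\ell}:=t_j-t_\ell$ if $t_\ell<t_j$, and $\Delta_{j\ell}:=1+t_j-t_\ell$ otherwise. For $\kappa\in\{0,\beta\}$ put

$$W^\kappa_{j\ell}:=\nu_jG_{j\ell}e^{\kappa\Delta_{j\ell}},\qquad S_j^\kappa:=\sum_\ell\big(W^\kappa_{j\ell}+W^\kappa_{\ell j}\big).$$

Choose the assignment that minimizes $\sum_{j,\ell}W^\beta_{j\ell}$. The terms involving the index $j$ add up to $S_j^\beta$. Note also that

$$X_j:=\sum_\ell(\nu_jB_{j\ell}+\nu_\ell B_{\ell j})\le(\rho+\rho^2)\nu_j .$$

If $(\sigma_j,t_j)$ is redrawn uniformly at random, each nonzero pair involving $j$ agrees with probability $\frac12$. Its $\Delta$ is, independently, uniform on $\{\frac1N,\dots,1\}$. Minimality therefore gives

$$S_j^\beta\le\tfrac12a_NX_j\le\rho^2a_N\nu_j. \tag{2.7}$$

Reversing $\sigma_j$ alone exchanges the agreeing and the disagreeing pairs that involve $j$. Hence $S_j^0\le S_j^\beta\le e^\beta(X_j-S_j^0)$. Since $e^{-\beta}>0.28$ and $\rho+\rho^2\le2.31$, this gives

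$$S_j^0\le1.81\,\nu_j. \tag{2.8}$$

Put $f_j^m:=e^{\kappa(m+t_j)}g_j^m$ and $b:=(1-\omega)e^\kappa$. Then (2.6) implies

$$\nu_jf_j^m=b\,\nu_jf_j^{m-1}+\omega\sum_{\ell:\,t_\ell<t_j}W^\kappa_{j\ell}f_\ell^m+\omega\sum_{\ell:\,t_\ell\ge t_j}W^\kappa_{j\ell}f_\ell^{m-1}.$$

Multiply by $2f_j^m$, apply $2uv\le u^2+v^2$ to each product on the right, and sum over $j$. With

$$c_j^\kappa:=b\,\nu_j+\omega\sum_{\ell:\,t_\ell\le t_j}W^\kappa_{\ell j},$$

the result is

$$\sum_j\big(2(1-b)\nu_j-\omega S_j^\kappa+c_j^\kappa\big)(f_j^m)^2\le\sum_jc_j^\kappa(f_j^{m-1})^2. \tag{2.9}$$

First take $\kappa=\beta$. By (2.5) and (2.7), $2(1-b)\nu_j\ge\omega S_j^\beta$, so $\sum_jc_j^\beta(f_j^m)^2$ does not increase with $m$. At $m=0$ it is at most $e^{2\beta}\nu\mathbf 1$, because

$$\sum_jc_j^\beta\le b\,\nu\mathbf 1+\frac\omega2\sum_jS_j^\beta\le\nu\mathbf 1.$$

Since $c^0\le c^\beta$, it follows that

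$$\sum_jc_j^0(g_j^{m-1})^2\le e^{-2\beta(m-2)}\nu\mathbf 1.$$

Now take $\kappa=0$. By (2.8), the coefficient on the left of (2.9) is at least $(1-0.81\omega)\nu_j\ge\nu_j/9$. Thus $\sum_j\nu_j(g_j^m)^2\le9e^{-2\beta(m-2)}\nu\mathbf 1$, and the Cauchy–Schwarz inequality completes the proof. ∎

This estimate holds only on average over the components. The next lemma obtains a componentwise statement by randomizing the assignment and adjusting the shape of the box.

**2.6 Lemma** Let $m\ge1$ and $\rho-1\ge\frac{12}{\omega}e^{-\beta(m-2)}$. Then there are a random assignment and a vector $\psi$ with $\frac23\mathbf 1\le\psi\le\mathbf 1$ such that

$$B\psi-\psi\ \ge\ \frac1\omega A\,\mathbb Eg^m+\frac{\rho-1}3\mathbf 1. \tag{2.10}$$

Moreover, for each assignment there are a starting error in $[\psi]$ and $m$ sweeps of the linear recursion that give pairs of values at distances $w\ge2(\psi-g^m)$. In these sweeps every update reads the current value of its own component.

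**Proof** Let $R:=(I-\rho^{-2}B)^{-1}\ge0$. For a probability row vector $\mu$, the vector $\nu:=\mu R$ satisfies

$$\nu B\le\rho^2\nu,\qquad\nu A\le\rho^2\nu,\qquad\nu\mathbf 1=\frac{\rho}{\rho-1}.$$

By Lemma 2.5, some assignment has

$$\frac1\omega\,\mu RAg^m\le\frac{3\rho^3e^{-\beta(m-2)}}{\omega(\rho-1)}\le\frac{\rho^3}4\le\frac13 .$$

There are finitely many assignments. The minimax theorem therefore supplies a random assignment for which

$$u:=R\delta\le\tfrac13\mathbf 1,\qquad\text{where }\delta:=\tfrac1\omega A\,\mathbb Eg^m.$$

Put $\psi:=\mathbf 1-u$. Since $u=\delta+\rho^{-2}Bu$,

$$B\psi-\psi=(\rho-1)\mathbf 1+\delta-(1-\rho^{-2})Bu .$$

The last term is at most $\frac13(\rho-\rho^{-1})\mathbf 1\le\frac23(\rho-1)\mathbf 1$, which proves (2.10).

Given an assignment, start from $d_j=\sigma_j\psi_j$ and sweep $m$ times in order of increasing phase. The update of $j$ reads the current value of component $j$. If $(j,\ell)$ agrees, it reads component $\ell$ from the present sweep when $t_\ell<t_j$, and as it stood after the previous sweep otherwise. For all other $\ell$ it reads the starting value.

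Write $\sigma_jd_j=h_j^i-\psi_j$ after sweep $i$. Then $h^0=2\psi\le2g^0$. Direct substitution shows that $h^i$ satisfies (2.6) with the additional term $\omega(\psi-B\psi)_j$, which is nonpositive by (2.10). Hence $h^m\le2g^m$. The starting and final values of component $j$ are at distance at least $2\psi_j-h_j^m\ge2(\psi_j-g_j^m)$. ∎

We can now prove the principal result of this section.

**2.7 Divergence Theorem** For each $\omega\in(0,1]$ there is a constant $C(\omega)$ with the following property. If $k\ge2$, $M$ has a positive diagonal and

$$\rho(B)>1+C(\omega)\theta^k,$$

then $M$ fails. In particular, $\rho_k(\omega)\le1+C(\omega)\theta^k$. Furthermore,

$$\limsup_{k\to\infty}\ \theta^{-k}\big(\rho_k(\omega)-1\big)\le\frac{12}{\omega\theta^3}.$$

**Proof** Suppose that $\rho>1$ and $M$ does not fail. We may assume (2.2). Lemma 2.4 and Bernoulli's inequality give

$$\rho-1\le\frac{6}{\omega^2k}. \tag{2.11}$$

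Hence (2.4) holds for all $k\ge k_0$, where $k_0\ge3$ depends only on $\omega$. For such $k$, suppose that Lemma 2.6 applies with $m=k-1$. Then

$$\tfrac12A\,\mathbb Ew\ \ge\ \psi+\omega(B\psi-\psi)-A\,\mathbb Eg^m\ \ge\ \Big(1+\frac{\omega(\rho-1)}3\Big)\psi,$$

and $M$ fails by Lemmas 2.3 and 2.2. So the hypothesis of Lemma 2.6 is false, which means

$$\rho-1<\frac{12}\omega\,\theta^{k-3}\,e^{5(k-3)(\rho-1)}. \tag{2.12}$$

By (2.11), the last factor is at most $e^{30/\omega^2}$. Together with (2.11) for $k<k_0$, this gives $C(\omega)$. Substituting $\rho-1\le C(\omega)\theta^k$ into the last factor of (2.12) gives the upper limit. ∎

An exponentially small margin does not depend on updates being written out of order. Take $N=1$ and replace $\lambda$ by $-\ln(1-\omega/2)$. Then (2.5) holds, because $1-\omega+\omega\rho^2/2\le\rho^2(1-\omega/2)$, and every sweep above can be run in the natural order. So Theorem 2.7 holds for runs in the natural order, with $1-\omega/2$ in place of $\theta$.

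Nor does it depend on stale values of the component being updated.

**2.8 Proposition** Define $\rho_k'(\omega)$ like $\rho_k(\omega)$, but admit only runs with $s(i,j_i)=i$ for all $i$. Then $\rho'_k(1)=\rho_k(1)$. For $0<\omega<1$ there are $C',c'>0$, depending only on $\omega$, such that

$$\rho_k(\omega)\le\rho_k'(\omega)\le1+C'e^{-c'k}\qquad\text{for all large }k.$$

**Proof** Fewer runs are admitted, so $\rho_k\le\rho'_k$. For $\omega=1$, $F_j(y)$ does not depend on $y_j$, which gives equality.

Let $\omega<1$. Lemma 2.2 remains valid, since its two special rounds are admissible. Put $\xi:=(1-\omega)^r$. If component $j$ is updated $r$ times with the same values of the other components, then $d_j$ becomes $\xi d_j+(1-\xi)(Hy)_j$. So Lemma 2.3 holds with $r$ final sweeps instead of one, and with $(1-\xi)B$ in place of $A$.

Given pairs at distances $w$, let $p^-\le p^+$ be the extreme values of $(Hy)_j$, so that $p^+-p^-=(Bw)_j$. If $d_j\ge p^-$, move toward $p^+$ for $r$ sweeps and then toward $p^-$ for $r$ sweeps. Otherwise use the opposite order. The two values reached are at distance at least $(1-\xi)^2(Bw)_j$. As in Lemma 2.4, $M$ fails if

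$$\big((1-\xi)^2\rho\big)^{\lfloor(k-1)/(2r)\rfloor}>2/\omega.$$

Since $r$ is arbitrary, $\rho_k'\to1$. For large $k$ we may therefore assume (2.4) with $\beta\ge\lambda/2$.

Now take $r=\lfloor k/2\rfloor$ and $m=k-r$. If Lemma 2.6 applies, then (2.10) and $A\ge\omega B$ give

$$\tfrac12(1-\xi)B\,\mathbb Ew\ \ge\ \psi+\Big(\frac{\rho-1}3-\xi\rho\Big)\mathbf 1.$$

Thus $M$ fails unless $\rho-1\le\max\{\frac{12}\omega e^{-\lambda(m-2)/2},\ 3.3(1-\omega)^r\}$. ∎

## 3. A Convergent Example

Fix $k\ge1$ and $\omega\in(0,1]$, and put

$$\rho:=1+\frac{\theta^k}8,\qquad\eta:=\frac{\omega\theta^k}{50},\qquad K:=\frac{4e^{2k}}\omega .$$

Let $n$ be a power of $4$ so large that

$$n\ge100\,\theta^{-k},\qquad3k^{3/2}n^{-1/4}\le\frac{\eta}{4K}. \tag{3.1}$$

Let $S$ be the symmetric Sylvester–Hadamard matrix of order $n$ with its diagonal replaced by zeros, and set

$$H:=\frac{\rho}{n-1}S,\qquad M:=I-H. \tag{3.2}$$

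The off-diagonal entries of $B$ lie between $1/n$ and $2/n$, and $\rho(B)=\rho$. Since $\|S\|\le\sqrt n+1$, we have $\|H\|\le4/\sqrt n<1$. So $M$ is symmetric positive definite, and (1.1) has a unique solution $\bar z$ for each $q$.

The idea is to enclose the errors, approximately, in intervals that widen during a round. Orthogonality makes the midpoints of these intervals nearly irrelevant, so only their widths matter. No order of updates can widen them fast enough.

Consider any round, with updates $j_t$ at times $t=0,\dots,T-1$, where $T\le kn$. For bookkeeping, extend it to the times $-1,-2,\dots$ by infinitely many cyclic sweeps. Put

$$f(t):=\frac{1-\theta}{2\lambda}\,e^{-\lambda t/n},\qquad\varepsilon:=\rho-1+\frac1{2n},\qquad\bar f(t):=f(t)-2\varepsilon .$$

Since $\lambda<1.26$, we have $(1-\theta)/(2\lambda)>0.28$. By (3.1), $\bar f(t)\ge\theta^k/50$ for $t\le T$.

For $0\le t\le T$, let $\tau_0>\tau_1>\cdots$ be the times before $t$ at which $j$ is updated, and define

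$$b_j(t):=\sum_{i\ge0}\omega(1-\omega)^i\,\bar f(\tau_i).$$

An update of $j$ at time $t$ gives $b_j(t+1)=(1-\omega)b_j(t)+\omega\bar f(t)$ and leaves the other $b_\ell$ unchanged.

**3.1 Lemma** Each $b_j(t)$ is nonincreasing in $t$, and

$$\eta\le b_j(t)\le1,\qquad\sum_jb_j(t)\ge2n\big(f(t)-\varepsilon\big).$$

**Proof** The number $b_j(t)$ is an average of earlier values of the decreasing function $\bar f$. So $b_j(t)\ge\bar f(t)\ge\eta$, and monotonicity follows from the recursion. By (1.2),

$$\sum_{i\ge0}\omega(1-\omega)^ie^{\lambda i}=\frac2{a(\lambda)} .$$

At $t=0$ we have $\tau_i\ge-(i+1)n$, so $b_j(0)\le\frac{1-\theta}{2\lambda}\,e^\lambda\,\frac2{a(\lambda)}=1$.

In $\sum_j(b_j(t)+2\varepsilon)$, each earlier time $\tau$ contributes $f(\tau)$ with exactly one weight, and for each $i$ the weight $\omega(1-\omega)^i$ is used $n$ times. The sum is smallest when the largest weights go to the latest times. Hence

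$$\sum_j\big(b_j(t)+2\varepsilon\big)\ge\sum_{s\ge1}\omega(1-\omega)^{\lfloor(s-1)/n\rfloor}f(t-s)=\frac{2f(t)}{a(\lambda)}\sum_{s=1}^ne^{\lambda s/n}\ge2nf(t).\qquad∎$$

Given signs $\sigma_j=\pm1$, define the intervals and their midpoints

$$I_j(t):=\sigma_j\cdot[\,b_j(t)-1,\ 1\,],\qquad m_j(t):=\tfrac12\sigma_jb_j(t).$$

The intervals grow with $t$. Put $\varphi_t:=|(Hm(t))_{j_t}|$ and $\Phi:=\frac1n\sum_{t<T}\varphi_t$.

**3.2 Lemma** For every round and every choice of signs, $\Phi\le\eta/(4K)$.

**Proof** Split the round into at most $k\sqrt n$ windows of at most $\sqrt n$ consecutive times. Let $t_0$ be the first time of a window. Each update changes one entry of $m$ by at most $\frac12$. Within the window, each entry of $Hm(t)$ therefore differs from that of $Hm(t_0)$ by at most $1/\sqrt n$.

Also $\|Hm(t_0)\|\le(4/\sqrt n)(\sqrt n/2)=2$, and each index occurs at most $k$ times. By the Cauchy–Schwarz inequality, the window contributes at most $1+2\sqrt k\,n^{1/4}$ to $\sum_t\varphi_t$. Hence $\Phi\le3k^{3/2}n^{-1/4}$, and (3.1) applies. ∎

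**3.3 Convergence Theorem** Let $k\ge1$ and $0<\omega\le1$. The symmetric positive definite matrix (3.2), for which $\rho(B)=1+\theta^k/8$, is $k$-convergent.

**Proof** Fix $q$ and let $d=x-\bar z$. Since $\bar z=F(\bar z)$ and the plus function is nondecreasing with slope at most one, every update has the form

$$d_j\leftarrow\zeta\,(Qy)_j,\qquad0\le\zeta\le1, \tag{3.3}$$

where $y$ is the vector of errors that are read. We show that any round of updates (3.3) reduces

$$\|d\|_*:=\inf_{s>0}\Big\{s+\frac Kn\sum_j(|d_j|-s)_+\Big\}$$

by the factor $1-\eta/2$. This suffices, because $\|d\|_*\ge\min\{1,K/n\}\max_j|d_j|$ and the errors grow by a bounded factor within a round.

Let $d$ and $d'$ be the errors at the start and at the end of the round. The recursion (3.3) is homogeneous, so it is enough to prove

$$\|d'\|_*\le\Big(1-\frac\eta2\Big)\Big(1+\frac Kn\sum_j(|d_j|-1)_+\Big). \tag{3.4}$$

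Let $\sigma_j$ be the sign of $d_j$, chosen arbitrarily if $d_j=0$. Let $p_j(t)$ be the largest distance to $I_j(t)$ among the errors held by component $j$ up to time $t$, and let $\bar p(t)$ be the mean of the $p_j(t)$. Then $p_j(0)=(|d_j|-1)_+$.

Consider the update of $j=j_t$. Let $\hat y$ be the projection of $y$ onto $\prod_\ell I_\ell(t)$, so that $|y-\hat y|\le p(t)$. By Lemma 3.1,

$$\begin{aligned}|(H\hat y)_j|&\le\varphi_t+\sum_\ell B_{j\ell}\Big(1-\frac{b_\ell(t)}2\Big)\\&\le\varphi_t+\rho-\frac1{2n}\Big(\sum_\ell b_\ell(t)-1\Big)\ \le\ \varphi_t+1-\bar f(t).\end{aligned}$$

It follows that $(Qy)_j$ lies within

$$r_t:=(1-\omega)p_j(t)+2\omega\bar p(t)+\omega\varphi_t$$

of the interval $\sigma_j\cdot[\,b_j(t+1)-1,\ 1-\omega\bar f(t)\,]$. This interval contains $0$, so multiplication by $\zeta$ does not increase the distance to it. It is contained both in $I_j(t+1)$ and in $[-1+\eta,\,1-\eta]$.

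Consequently $p_j(t+1)\le\max\{p_j(t),r_t\}$, while the other $p_\ell$ do not increase. Hence $\bar p(t+1)\le(1+2/n)\bar p(t)+\varphi_t/n$, and throughout the round

$$2\bar p(t)\le\Pi:=2e^{2k}\big(\bar p(0)+\Phi\big)=\frac{\omega K}2\big(\bar p(0)+\Phi\big).$$

Let $\Phi_j(t)$ be the sum of the $\varphi_\tau$ over the updates of $j$ with $0\le\tau<t$. Induction on $t$ gives $p_j(t)\le p_j(0)+\Pi+\Phi_j(t)$, and therefore

$$r_t\le(1-\omega)p_j(0)+\Pi+\Phi_j(t+1).$$

Every component is updated at least once, so

$$|d'_j|\le(1-\eta+\Pi)+(1-\omega)p_j(0)+\Phi_j(T).$$

Take $s=1-\eta+\Pi$ in the definition of $\|d'\|_*$. This yields

$$\|d'\|_*\le1-\eta+2K\Phi+\Big(1-\frac\omega2\Big)K\bar p(0).$$

Lemma 3.2 and $\eta\le\omega$ now give (3.4). ∎

Theorems 2.7 and 3.3 together prove (1.3).

## 4. Consequences

The matrices of Figures 3 and 4 of [7] have $M_{ii}=0.4\sum_{j\ne i}|M_{ij}|$, so that $\rho(B)=2.5$, and were run with $\omega=0.9$. Since $1+0.9\cdot1.5>2/0.9$, Lemma 2.4 shows that every such matrix fails for every $k\ge2$. The convergence reported there thus depends on the right-hand sides, starting points and schedules that occurred, and those schedules used at most ten processors.

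Our bad schedules may use up to $kn$ processors, which the convergence theorem of [7] permits. Some such freedom is needed. With one processor the method is serial projected SOR, which converges for every symmetric positive definite matrix [9], however large $\rho(B)$ may be.

For Algorithm 2.1 with a fixed $\omega\in(0,1]$ we conclude the following.

(a) Every class of matrices for which convergence is guaranteed for all $q$, starting points and schedules lies within $\rho(B)\le1+C(\omega)\theta^k$. Symmetry, definiteness and sparsity do not change this.

(b) Synchronization does enlarge the class of convergent matrices beyond H-matrices, by a margin of exact order $\theta^k$. Equivalently, as $\delta\to0$, the largest $k$ for which some matrix with $\rho(B)\ge1+\delta$ is $k$-convergent is $\lambda^{-1}\ln(1/\delta)+O(1)$.

(c) We have not determined the best constants in (1.3). Nor have we found the exact exponential rate for the restricted runs of Proposition 2.8 when $\omega<1$.
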